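# From Partition Consistency to Feature Selection Consistency for Correlated High-Dimensional Data Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse clustering looks for a partition of the data and for the features responsible for it. Chang, Wang, Li and Xu derived the feature selection consistency of $\ell_0$-k-means from its partition consistency, assuming independent features of fixed strength. They asked for a theory covering arbitrary correlation and other clustering methods. The obstacle is that a vanishing fraction of misclustered samples can bias a noise feature by far more than its sampling error.

In this article we show that this bias can be removed at no first-order cost in sample size. Consider any class of Gaussian mixtures with a common unknown covariance, in any dimension. Suppose some method clusters $n$ samples with an error rate smaller than every inverse power of the largest Mahalanobis distance between the means. We prove that every bounded statistic of $n$ samples and their true partition is then matched, in mean squared error up to $o(1)$, by a statistic of $(1+\delta)n$ unlabeled samples, for any fixed $\delta>0$. Hence every supervised consistency theorem for feature selection, testing or Euclidean estimation holds without labels, with the same leading constant in the sample size. This applies even when every clustering method makes $n^{1-o(1)}$ mistakes.

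## 1 Introduction

In many clustering problems only a few of the measured features distinguish the groups, and finding them is the purpose of the study. Witten and Tibshirani [2] select features by their between-cluster sum of squares (BCSS). Chang et al. [1] introduced the $\ell_0$ version of this method and analyzed it in two steps. The estimated partition has a small error rate, and the gap between relevant and noise features survives these errors. Their second step uses a union bound over partitions and needs effects of constant size. They left open the extension to correlated data and the construction of a framework not tied to k-means.

Later work treats particular models. Minimax rates and phase diagrams for sparse mixtures are given in [3, 4, 5, 6]. Unknown covariance is studied in [4, 7, 8], and valid testing after clustering in [13]. Labeled and unlabeled samples have also been compared for particular tasks. O'Neill [10] computed their relative efficiency for discrimination in fixed dimension, and the estimation rates for two isotropic components are compared in [12]. Closest in spirit, Romanov, Bendory and Ordentlich [11] showed that random spherical centers can be estimated with essentially the labeled sample size, provided their number is below the channel capacity.

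The only way we know of in the literature to transfer an *arbitrary* supervised procedure is to recover every label. This requires a squared Mahalanobis distance of at least about $8\log n$ [8, 9]. We prove a transfer theorem that allows the distance to diverge arbitrarily slowly. It assumes no sparsity, no bound on the dimension and no bound on the condition number. Both the clustering method and the supervised procedure are used as black boxes. The result is statistical, and our procedure does not run in polynomial time.

The proof has two parts. First, we turn the errors of an arbitrary classifier into small Gaussian label noise that is independent of the data. Second, we remove that noise by extrapolation, which becomes stable once a small fraction of the sample is left out. The first part borrows random self-correction [14], the rotation invariance of Gaussian linear models [15, 16] and unbiased label correction [17]. The second is related to simulation-extrapolation [18].

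Section 2 presents the framework and the main theorems. Section 3 derives a sharp selection threshold for correlated features. Section 4 concludes, and Section 5 contains the proofs.

## 2 A Transfer Framework for Sparse Clustering

### 2.1 Notion and Notations

Fix $K\ge2$ and $\alpha>0$, and put $q=K-1$. A parameter $\vartheta$ consists of weights $\pi_k\ge\alpha$, means $\mu_k\in\mathbb R^p$ and a positive definite matrix $\Sigma$. Samples are independent. Each has class $k$ with probability $\pi_k$ and is then drawn from $\mathcal N(\mu_k,\Sigma)$.

We code class $k$ by $e_k\in\mathbb R^q$, where $e_1,\dots,e_q$ is the standard basis and $e_K=0$. Let $Z$ contain the codes as rows, and let $M$ have rows $\mu_k-\mu_K$. The data matrix is
$$X=\mathbf 1\mu_K^\top+ZM+G\Sigma^{1/2}.\tag{1}$$
In each use, $G$ denotes a fresh matrix of independent standard normal variables.

Let $\Theta_n$ be any set of parameters, with $p=p_n$ arbitrary. Let $\Delta=\Delta_n\ge2$ satisfy
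$$(\mu_k-\mu_l)^\top\Sigma^{-1}(\mu_k-\mu_l)\le\Delta^2$$
for all $k,l$ and all parameters in $\Theta_n$. We write $\mathcal C^*$ for the true partition, with its clusters unnamed. The error clustering rate $ECR(\hat{\mathcal C})$ is the fraction of misassigned samples under the best one-to-one matching of clusters.

We use $|\cdot|$ for Euclidean, Frobenius and Hilbert norms, and $\|\cdot\|$ for the operator norm. The set $\mathbb B$ is the closed unit ball of a separable Hilbert space, which may depend on $n$. Constants $c,C>0$ depend only on quantities declared fixed. All limits are uniform in the parameter, and "whp" means with probability tending to one.

### 2.2 Partition Consistency and Noise Features

**Definition 1.** The classes $\Theta_n$ are *partition consistent* if there are a clustering method for $n$ samples and numbers $\epsilon=\epsilon_n>0$ such that
$$\sup_{\vartheta\in\Theta_n}\mathbb P_\vartheta\big(ECR(\hat{\mathcal C})>\epsilon\big)\to0,\qquad \frac{\log(1/\epsilon)}{\log\Delta}\to\infty.\tag{2}$$

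This asks for more than $ECR\to0$, but the required rate is mild. Two balanced classes at distance $\Delta$ have Bayes error about $e^{-\Delta^2/8}$, while $\epsilon=e^{-(\log\Delta)^2}$ suffices when $\Delta\to\infty$.

**Definition 2.** Feature $j$ is a *noise feature* if $\mu_{1j}=\dots=\mu_{Kj}$, and a *relevant feature* otherwise.

Two examples show the difficulty. In both, the class $\zeta=\pm1$ is uniform and $x_1=a\zeta+g$ with $g\sim\mathcal N(0,1)$, where $a\to\infty$ and $a^2=o(\log n)$. Clustering by the sign of $x_1$ has error $\Phi(-a)$. Here $\Phi$ and $\phi$ are the normal distribution function and density.

- *Plugging in the estimated partition fails.* Let $x_2$ be a standard normal noise feature with fixed correlation $r\neq0$ with $g$. Then $\mathbb E[x_2\operatorname{sign}x_1]=2r\phi(a)$. Its BCSS is $n^{1-o(1)}$ under the estimated partition and $O_P(1)$ under the true one.

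- *Without Gaussianity no repair is possible.* Let $x_2=\pm1$ satisfy $\mathbb E[x_2\mid x_1,\zeta]=\zeta\min\{1,e^{-2a\zeta x_1}\}$. Then $\mathbb E[\zeta x_2]=2\Phi(-a)=n^{-o(1)}$, so labels reveal that $x_2$ is relevant. But $\mathbb E[x_2\mid x_1]=0$, so the unlabeled data have the same law as if $x_2$ were an independent coin.

### 2.3 A New Transfer Procedure

If $\epsilon<1/n$, the partition is exact whp and nothing needs repair. Also, $\Delta$ can be enlarged to $\max\{\Delta,\log(1/\epsilon)\}$ without affecting (2). We therefore work with blocks of $N\asymp n$ samples in the regime
$$L=\log(1/\epsilon)\le\log n,\qquad \Delta\ge L,\qquad \log\Delta=o(L),\qquad \eta=\Delta^{-3}.\tag{3}$$

**Algorithm 1 (one block).**

*Input:* an unlabeled block, a classifier $f$ learned outside it, $\lceil L^3\rceil$ labeled anchor samples, and a supervised statistic $T$.

1. Query $f$ on random linear combinations of the samples, and fit one real score per sample to the answers.
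2. Convert the scores into unbiased labels. Add Gaussian noise to bring their error variance up to $\eta$.
3. Average $T$ over the rotations of the block, leaving out a small fraction of the rows each time.
4. Evaluate this average at several higher label noise levels and extrapolate to level zero.

The anchors are so few that the clustering method labels all of them correctly whp. No true labels are needed in the end.

### 2.4 Theoretical Analysis

The first theorem describes steps 1 and 2. The errors of $f$ may depend on the features in any way.

**Theorem 1 (Independent Label Noise).** *Assume (3), fix $\kappa\in(0,1)$ and put $N_1=\lfloor(1-\kappa)N\rfloor$. Let $f$ be a classifier with error at most $\sqrt\epsilon$ on each class. From $f$, $N$ unlabeled samples and $\lceil L^3\rceil$ independent labeled samples, one can compute $\tilde Y\in\mathbb R^{N_1\times q}$ such that*
$$d_{TV}\Big((OX,\,O\tilde Y),\ \big(OX,\,O(Z+\sqrt\eta\,G)\big)\Big)\to0,$$
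*uniformly in $f$. Here $X$ and $Z$ are restricted to their first $N_1$ rows, and $O$ is an independent uniform orthogonal matrix fixing $\mathbf 1$.*

The second theorem describes steps 3 and 4.

**Theorem 2 (Noise Removal).** *Fix $q$ and $\kappa\in(0,1)$. Let $(x_i,y_i)_{i\le N}$ be i.i.d. centered Gaussian vectors in $\mathbb R^p\times\mathbb R^q$ with $\operatorname{Cov}(y_i\mid x_i)\succeq\sigma^2I$. Let $\tilde Y=Y+\sqrt\eta\,G$, where $N\to\infty$ and $\eta/\sigma^2\to0$. For every $\mathbb B$-valued statistic $T$ of $\lfloor(1-\kappa)N\rfloor$ pairs $(x_i,y_i)$, there is a $\mathbb B$-valued statistic $\tilde T(X,\tilde Y)$, built from $T,\eta,\sigma$ alone, such that*
$$\mathbb E|\tilde T-\theta|^2\le\mathbb E|T-\theta|^2+o(1)\quad\text{for all }\theta\in\mathbb B.$$
*The $o(1)$ is uniform in $T$, $\theta$, $p$ and the Gaussian law.*

Applying these two theorems block by block gives the main result.

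**Theorem 3 (Transfer).** *Suppose the classes $\Theta_n$ are partition consistent, and fix $\delta>0$. For every $\mathbb B$-valued statistic $T(X,\mathcal C^*)$ of $n$ samples and their true partition, there is a $\mathbb B$-valued statistic $\tilde T$ of $\lceil(1+\delta)n\rceil$ unlabeled samples such that*
$$\sup_{\vartheta\in\Theta_n}\ \sup_{\theta\in\mathbb B}\ \Big\{\mathbb E_\vartheta|\tilde T-\theta|^2-\mathbb E_\vartheta|T-\theta|^2\Big\}\le o(1).$$
*The $o(1)$ does not depend on $T$, on $p$ or on the Hilbert space.*

**Theorem 4 (Feature Selection Consistency).** *Suppose the classes $\Theta_n$ are partition consistent, and fix $\delta>0$. Let $S(\vartheta)\subset\{1,\dots,p\}$ be any target set. If $S(\vartheta)$ can be recovered exactly whp from $n$ samples and their true partition, then it can be recovered exactly whp from $\lceil(1+\delta)n\rceil$ unlabeled samples.*

We add three remarks.

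- The target may be the set of relevant features, the support of the discriminant directions, or the neighborhood of a feature in the graph of $\Sigma^{-1}$. Labels can always be ignored. So wherever partition consistency holds, the sharp sample size thresholds with and without labels coincide.

- Consistent tests transfer by taking $T\in[0,1]$. Estimators with Euclidean error $o_P(r_n)$ transfer as well. Map each point $u$ to a unit vector $\varphi(u)$ with $\langle\varphi(u),\varphi(u')\rangle=e^{-|u-u'|^2/r_n^2}$, apply Theorem 3, and return an almost closest point.

- Theorem 3 concerns bounded quadratic losses. It does not assert that the labeled sample can be simulated in total variation.

## 3 Evaluation on Correlated Features

We evaluate the framework analytically on a model with weak signals. Let $K=2$, and let $S$ be the set of $p^*\le p/2$ relevant features. The strength of feature $j$ is its normalized population BCSS,
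$$b_j=\pi_1\pi_2(\mu_{1j}-\mu_{2j})^2/\Sigma_{jj}.$$
Fix $c_0\in(0,1)$ and $C_0\ge1$. Consider all parameters with $b\le b_j\le C_0b$ on $S$ whose within-cluster correlation matrix $R$ satisfies
$$\lambda_{\min}(R)\ge c_0,\qquad\lambda_{\max}(R_{SS})\le(p^*b)^{1-c_0}.$$
The weights, means, variances and correlations are unknown. There is no bound on $\lambda_{\max}(R)$, so the noise features may share latent factors much stronger than the cluster signal.

**Theorem 5.** *Suppose $b\to0$ and $p^*b\to\infty$, and put*
$$n^*=\frac{2\big(\sqrt{\log p}+\sqrt{\log p^*}\big)^2}{b}.$$
*Fix $\delta\in(0,1)$. If $n\ge(1+\delta)n^*$, then $S$ can be recovered exactly whp from $n$ unlabeled samples. If $n\le(1-\delta)n^*$, this is impossible even with labels.*

The value $n^*$ is the threshold of the Gaussian sequence model [21]. The squared distance between the clusters is at most $Cp^*b$, which may diverge arbitrarily slowly. Every feature can therefore be classified correctly at the supervised threshold while $n^{1-o(1)}$ samples are necessarily misclustered.

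## 4 Conclusion

This article answers the questions of [1] on correlated data and on a generic framework, for Gaussian mixtures with a common covariance and under the rate condition (2).

- Partition consistency makes feature selection as easy as it is with labels, for any correlation and any notion of relevance.
- The principle covers every bounded statistic under quadratic loss, so the sharp sample sizes of supervised theory carry over.
- Gaussianity cannot be dropped, and the estimated partition cannot simply be plugged in.

We do not know whether $\epsilon\to0$ alone suffices in (2). Unequal covariances, a growing number of clusters and efficient implementations also remain open.

## 5 Appendix: Proofs

### 5.1 Complement Lemmas

The first lemma is standard in the comparison of linear models; see [16].

**Lemma 1.** *Let $A\in\mathbb R^{r\times j}$ and $A'\in\mathbb R^{r'\times j}$ satisfy $A'^\top A'\preceq A^\top A$ and $r'\le r-j$. Then some matrix $U$ with orthonormal rows satisfies $UA=A'$. Thus $U$ maps $AB+G\Sigma^{1/2}$ to a matrix distributed as $A'B+G\Sigma^{1/2}$, for all $B$ and $\Sigma$.*

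*Proof.* Append to $A'$ the $j$ rows of $(A^\top A-A'^\top A')^{1/2}$, and then zero rows. The resulting $r\times j$ matrix has the same Gram matrix as $A$, so it equals $OA$ for an orthogonal $O$. Take the first $r'$ rows of $O$. ∎

**Lemma 2.** *For $\psi=(\pi,m,\tau)$ let $F_\psi(t)=\sum_k\pi_k\Phi((t-m_k)/\tau)$. Consider two sequences $\psi,\psi'$ with weights at least $\alpha/2$ and increasing means, whose gaps in units of their own standard deviation tend to infinity. If $\rho=\sup_t|F_\psi(t)-F_{\psi'}(t)|\to0$, then*
$$h:=|\pi-\pi'|+|m-m'|/\tau+|\tau'/\tau-1|=O(\rho).$$

*Proof.* Rescale so that $\tau=1$, and pass to subsequences freely. Both $F_\psi(m_k+t)$ and $F_{\psi'}(m_k+t)$ converge to $\sum_{l<k}\pi_l+\pi_k\Phi(t)$, with the limiting weights. This limit is neither constant nor a step function, so $\tau'$ stays away from $0$ and $\infty$. Exactly one mean of $\psi'$ then stays near $m_k$, and the parameters of that component must match in the limit. Hence $h\to0$.

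Suppose $\rho/h\to0$, and let $(\dot\pi,\dot m,\dot\tau)\ne0$ be a limit of $(\psi'-\psi)/h$. A first-order expansion at $m_k+t$ gives
$$\sum_{l<k}\dot\pi_l+\dot\pi_k\Phi(t)-\pi_k\phi(t)(\dot m_k+t\dot\tau)=0$$
for all $k$ and $t$. The functions $1,\Phi,\phi,t\phi$ are linearly independent, a contradiction. ∎

For a Hilbert-valued function $f$ of a standard Gaussian vector, let $f_d$ be its Hermite component of total degree $d$. We use the following facts from [19]. Such components correspond to symmetric $d$-tensors $t$, with $\|f_d\|_2^2=d!\,|t|^2$. Conditioning on an orthogonal projection $P$ of the Gaussian vector acts on $t$ as $P^{\otimes d}$. Polynomials of degree at most $d$ satisfy $\|f\|_4\le3^{d/2}\|f\|_2$.

**Lemma 3.** *(a) In dimension $\nu$, the Laplacian satisfies $\|\nabla^2f_d\|_2^2\le d(\nu+d)\|f_d\|_2^2$.*

*(b) Let $G$ be $N\times q$, and let $U$ be a uniform $(N-r)\times N$ matrix with orthonormal rows. Let $f_U(G)$ be a bounded function of $(U,UG)$, and put $f=\mathbb E_Uf_U$. Then*
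$$\|f_d\|_2^2\le\exp\Big(-\frac{rd}{2N+3d}\Big)\,\mathbb E_U\|(f_U)_d\|_2^2.$$

*Proof.* On $(\mathbb R^\nu)^{\otimes d}$, let $E_{ab}^{(i)}$ be a matrix unit acting in slot $i$. Define the swaps $W_{ij}=\sum_{a,b}E_{ab}^{(i)}E_{ba}^{(j)}$ and the contractions $C_{ij}=\sum_{a,b}E_{ab}^{(i)}E_{ab}^{(j)}$. The square of an antisymmetric operator is negative semidefinite, so
$$0\preceq-\sum_{a<b}\Big(\sum_i\big(E_{ab}^{(i)}-E_{ba}^{(i)}\big)\Big)^2=d(\nu-1)I+\sum_{i\ne j}(W_{ij}-C_{ij}).$$
Since $W_{ij}\preceq I$, we obtain
$$\sum_{i\ne j}C_{ij}\preceq d(\nu+d)I.\tag{4}$$
Part (a) follows from $\|\nabla^2f_d\|_2^2=d!\,\langle t,\sum_{i\ne j}C_{ij}t\rangle$.

For (b), let $d\ge1$. All operators act on the $\mathbb R^N$ factors of $(\mathbb R^N\otimes\mathbb R^q)^{\otimes d}$. For a uniform unit vector $u$, put $A_u=\sum_i(uu^\top)^{(i)}$. The projection onto its kernel is $\Pi_u=(I-uu^\top)^{\otimes d}$. We have $\mathbb EA_u=(d/N)I$. The fourth moments of $u$ and (4) give
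$$\mathbb EA_u^2=\frac dNI+\frac{\sum_{i\ne j}(I+W_{ij}+C_{ij})}{N(N+2)}\preceq\frac{d(2N+3d)}{N^2}I.$$
For a unit tensor $t$, the Cauchy–Schwarz inequality gives
$$(d/N)^2\le\mathbb E|A_ut|^2\cdot\mathbb E|(I-\Pi_u)t|^2.$$
Hence $\mathbb E|\Pi_ut|^2\le1-d/(2N+3d)$.

Realize the kernel of $U$ as the span of independent vectors $u_1,\dots,u_r$, and put $\Pi_U=(U^\top U)^{\otimes d}$. Then $|\Pi_Ut|\le|\Pi_{u_r}\cdots\Pi_{u_1}t|$, so $\mathbb E|\Pi_Ut|^2\le e^{-rd/(2N+3d)}$. Finally, $\|f_d\|_2^2=\mathbb E_U\langle\Pi_Uf_d,(f_U)_d\rangle$, and Cauchy–Schwarz proves (b). ∎

**Lemma 4.** *Assume (2) and (3). From a pool of $n'\ge(1+c)n$ unlabeled samples and $\lceil L^3\rceil$ further labeled samples, one can compute a classifier whose error on each class is at most $\sqrt\epsilon$ whp.*

*Proof.* Given two new samples $x,x'$, run the clustering method on them and a random set of $n-2$ pool samples, in random order. Declare $x,x'$ *linked* if they are clustered together with probability above $1/2$ over this randomization.

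Over the same randomization, let $\beta$ be the probability that $ECR>\epsilon$. Let $\gamma$ be the probability that $ECR\le\epsilon$ and the verdict on the pair is wrong. Exchangeability gives $\mathbb E\gamma\le2\epsilon$. Let $\beta_0$ be the conditional mean of $\beta$ given the pool and its true labels. Then $\mathbb E\beta_0\to0$.

The failure probability of one run is a symmetric $[0,1]$-valued function of $n$ labeled samples. In its Hoeffding decomposition, the terms involving $x$ or $x'$ carry at most a fraction $2d/n$ of the squared norm at order $d$. Averaging over subsets multiplies the squared norm of the terms with $j$ pool indices by $\binom{n-2}{j}/\binom{n'}{j}\le(n/n')^j$. Therefore
$$\mathbb E(\beta-\beta_0)^2\le\frac2n\max_{d\ge1}d\,(n/n')^{d-2}\le\frac Cn\le C\epsilon.$$

A wrong declaration requires $\beta+\gamma\ge1/2$. So the probability that the declaration is wrong and $\beta_0\le1/6$ is at most $C\epsilon$. Take the first labeled sample of each class, and assign $x$ to a class whose representative is linked to it, arbitrarily if there is none. Conditioning on the two classes costs at most $\alpha^{-2}$. Since $\beta_0\le1/6$ whp, Markov's inequality finishes the proof. ∎

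### 5.2 Proof of Theorem 1

**Step 1: fitting a real label matrix.** Let $(X_0,Z_0)$ be the labeled sample. The Gram matrix of $(\mathbf 1,Z_0)$ is at least $cL^3I$ whp, and we condition on such a $Z_0$. For $s\in\mathbb R^q$ with $|s|\le L$, the shortest solution of $(\mathbf 1,Z_0)^\top u=(1,s)$ has $|u|^2=O(1/L)$. Adding a vector orthogonal to the columns gives a solution $u(s)$ with $|u(s)|^2=1/2$.

For $w\in\mathbb R^N$ with $w\perp\mathbf 1$ and $|w|^2=1/2$, define
$$F(w,s)=f\big(X^\top w+X_0^\top u(s)\big),$$
and set $F=1$ if $|s|>L$. Given the labels, the argument of $f$ has law $\mathcal N(\mu_K+M^\top(Z^\top w+s),\Sigma)$.

Let $w$ be uniform on its sphere, and let $t$ be uniform on the ball of radius $1/\Delta$ in $\mathbb R^q$. On the compact set $\{Y\in\mathbb R^{N\times q}:Y^\top\mathbf 1=0,\ |Y|^2\le N\}$, define the continuous function
$$\operatorname{err}(Y)=\sum_{k=1}^K\mathbb P_{w,t}\big\{F(w,\,e_k+t-Y^\top w)\ne k\big\}.$$

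Let $\bar Z$ be $Z$ with centered columns. At $Y=\bar Z$, the classifier receives a sample of class $k$ shifted by Mahalanobis length at most $\sqrt q$. By Cauchy–Schwarz, it errs with probability at most $e^{q/2}\epsilon^{1/4}$. The event $|s|>L$ has probability at most $Ce^{-cL^2}$. Hence $\operatorname{err}(\bar Z)\le\epsilon^{1/8}$ whp.

Let $\hat Y$ be a minimizer of $\operatorname{err}$. To break ties equivariantly, apply a uniform rotation fixing $\mathbf 1$ to $X$, select a minimizer measurably, and rotate back. Put
$$V=\frac{(\bar Z-\hat Y)^\top(\bar Z-\hat Y)}{2N},\qquad V_+=V+\Delta^{-4}I,$$
so that $\|V\|\le2$. We claim that whp
$$e^\top V_+^{-1}e>L/100\quad\text{for all }e=e_k-e_l,\ k\ne l.\tag{5}$$

Two balls of radius $1/\Delta$ whose centers are within $1/\Delta$ share at least a fraction $2^{-q}$ of their volume. On that part $F(w,\cdot)$ cannot equal both $k$ and $l$. Thus whp
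$$2\epsilon^{1/8}\ge\operatorname{err}(\bar Z)+\operatorname{err}(\hat Y)\ge2^{-q}\,\mathbb P_w\big\{|(\bar Z-\hat Y)^\top w-e|\le1/\Delta\big\}.\tag{6}$$
The vector $(\bar Z-\hat Y)^\top w$ has the law of $V^{1/2}\xi$, where $\xi/\sqrt N$ consists of $q$ coordinates of a uniform unit vector in $\mathbb R^{N-1}$. The density of $\xi$ is at least $ce^{-|\xi|^2}$ for $|\xi|^2\le N/2$.

If (5) fails, then $\xi_0=V^{1/2}V_+^{-1}e$ satisfies $|\xi_0|^2\le L/100$ and
$$|V^{1/2}\xi_0-e|=\Delta^{-4}|V_+^{-1}e|\le1/(10\Delta).$$
Every $\xi$ within $1/(2\Delta)$ of $\xi_0$ then lies in the event in (6). So the right side of (6) is at least $c\Delta^{-q}\epsilon^{1/50}$. This contradicts (3) and proves (5).

**Step 2: a scalar score.** Draw $\lambda\sim\mathcal N(0,V_+^{-1})$ and $g_0\sim\mathcal N(0,I_N)$, and set $v=\hat Y\lambda+g_0$.

The matrix $V$ is unknown, so the procedure computes it from the labels given by $f$. At most a fraction $\epsilon^{1/4}$ of these are wrong whp. This changes $V$ by $O(\epsilon^{1/8})=o(\Delta^{-4})$, and the conditional law of $\lambda$ by $o(1)$ in total variation. We may therefore analyze the version with the true $V$. It has the following invariance, conditionally on $Z$:
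$$(QX,Qv)\overset d=(X,v)\quad\text{for every orthogonal }Q\text{ fixing the columns of }(\mathbf 1,Z).\tag{7}$$

Let $m_k$ be the average of $v$ on class $k$, and let $N\tau^2>0$ be its within-class sum of squares. Since $\lambda^\top V\lambda=O_P(1)$, we have $|v-\bar Z\lambda|^2=O_P(N)$. Hence $\tau=O_P(1)$ and
$$m_k-m_l=\lambda^\top(e_k-e_l)+O_P(1).$$
Put $D=(L\log\Delta)^{1/4}$, so that $\log\Delta\ll D^2\ll L$. By (5), whp all gaps $|m_k-m_l|$ exceed $D\tau$, and the $m_k$ are in the same order as the known numbers $\lambda^\top e_k$. We may thus treat this order as known.

**Step 3: unbiased labels.** Consider any $(m',\tau')$ with gaps at least $D\tau'/2$, and the $2K$ functions
$$h_k(t)=\mathbb 1\{|t-m_k'|\le D\tau'/4\},\qquad h_{K+k}(t)=h_k(t)\,\frac{t-m_k'}{\tau'}.$$
Let $g\sim\mathcal N(0,1)$. The $2K\times2K$ matrix of moments $\mathbb Eh_j(m_l'+\tau'g)$ and $\mathbb E[g\,h_j(m_l'+\tau'g)]$ is within $e^{-cD^2}$ of the identity. We can therefore perturb the coefficients of $\sum_ke_kh_k$ by $O(e^{-cD^2})$ to get a combination $y_{m',\tau'}$ of the $h_j$ whose errors $r_l=y_{m',\tau'}(m_l'+\tau'g)-e_l$ satisfy
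$$\mathbb Er_l=0,\qquad\mathbb E[gr_l]=0,\qquad\mathbb E\big[(1+g^2)|r_l|^2+|r_l|^4\big]\le\omega:=e^{-cD^2},\tag{8}$$
with a smaller constant $c$. Note that $\omega$ is smaller than every power of $\eta$. Write $\Gamma_l(m',\tau')=\mathbb Er_lr_l^\top$.

From now on keep only the first $N_1$ rows. Among mixtures with weights at least $\alpha/2$ and with means in the known order, at least $D$ standard deviations apart, choose $(\hat\pi,\hat m,\hat\tau)$ to minimize the Kolmogorov distance to the scores, up to $N^{-1/2}$. Round $\log\hat\tau$ to a multiple of $N^{-1/2}$, and then round each $\hat m_k$ to a multiple of $\hat\tau N^{-1/2}$.

Let $Y_0$ have rows $y_{\hat m,\hat\tau}(v_i)$. Put $R_0=Y_0-Z$ and $\hat\Gamma=\sum_l\hat\pi_l\Gamma_l(\hat m,\hat\tau)$, so that $\|\hat\Gamma\|\le\omega$. Let $P$ project onto the columns of $(\mathbf 1,Z,v)$. We claim that whp
$$|PR_0|\le\omega^{1/4},\qquad\|R_0^\top R_0-N_1\hat\Gamma\|\le\omega^{1/4}\sqrt N.\tag{9}$$

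Condition on all labels and on $(m,\tau)$. We may assume that the gaps exceed $D\tau$ and that each class has proportion at least $\alpha/2$ in both the kept and the discarded rows. By (7), the full score vector has the law of independent variables $m_k+\tau g_i$, conditioned on the $K$ class sums of the $g_i$ being $0$ and on $\sum g_i^2=N$.

For a set of $\nu$ rows with class sizes $\nu_k$, these $K+1$ statistics have density
$$\prod_k\nu_k^{-1/2}\phi(t_k/\sqrt{\nu_k})\cdot\chi^2_{\nu-K}\Big(t_0-\sum_kt_k^2/\nu_k\Big),$$
where $\chi_j^2$ is the chi-squared density. For the discarded rows this is at most $CN^{-(K+1)/2}$ everywhere. For all rows it is at least $cN^{-(K+1)/2}$ at the conditioning point. By Bayes' formula, the kept scores have density at most $C$ relative to the law $\mathbb Q_{m,\tau}$ of independent $\mathcal N(m_k,\tau^2)$ scores. It suffices to prove (9) under that law.

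We use Le Cam's discretization argument [20]. Apply the Dvoretzky–Kiefer–Wolfowitz inequality within each class, and then Lemma 2. The fitted parameters are within $O_P(N^{-1/2})$ of $(\pi^\circ,m,\tau)$ in the sense of that lemma, where $\pi^\circ$ lists the class proportions of the kept rows. Thus, up to an arbitrarily small probability, $(\hat m,\hat\tau)$ takes one of boundedly many deterministic values $(m',\tau')$. For each of them, $\mathbb Q_{m,\tau}$ is contiguous to $\mathbb Q_{m',\tau'}$.

Under $\mathbb Q_{m',\tau'}$, the errors of $y_{m',\tau'}$ are independent and satisfy (8). The range of $P$ is spanned by the class indicators and the standardized noise vector, whose Gram matrix is at least $cNI$ whp. Chebyshev's inequality shows that the projected errors have norm $O_P(\sqrt\omega)$. It also shows that the Gram matrix of the errors is $N_1\sum_l\pi_l^\circ\Gamma_l+O_P(\sqrt{\omega N})$. Replacing $\pi^\circ$ by $\hat\pi$ costs $O_P(\omega\sqrt N)$. Contiguity now gives (9).

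**Step 4: adding noise.** Output
$$\tilde Y=Y_0+G\Lambda^{1/2},\qquad\Lambda=\eta I-\hat\Gamma,$$
and put $R=\tilde Y-Z$. Condition on all labels and scores. Then $R$ is independent of $X$. By (7), the law of $X$ is invariant under orthogonal maps $Q$ fixing the range of $P$. Replacing $O$ by $OQ$, with such a $Q$ uniform, shows that the law of $(OX,O\tilde Y)$ depends on the law of $R$ only through that of
$$\big(PR,\ R^\top(I-P)R\big).$$
These two components are independent. It remains to compare each with its counterpart for $R=\sqrt\eta\,G$, on the event (9).

The first component is Gaussian in fixed dimension, with mean $o(\sqrt\eta)$ and covariance $\eta(I+o(1))$. So it is within $o(1)$ of its counterpart in total variation.

For the second, let $\nu=N_1-K-1$. Choose a basis of the range of $I-P$ in which $(I-P)R_0$ occupies only the first $q$ rows. By (9), these rows contribute
$$R_0^\top(I-P)R_0+O_P(\sqrt\eta\,|R_0|+\eta)=N_1\hat\Gamma+o_P(\eta\sqrt N).$$
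The other rows contribute an independent Wishart matrix $W$ with $\nu-q$ degrees of freedom and scale $\Lambda$. Therefore
$$\frac{R^\top(I-P)R-\nu\eta I}{\eta\sqrt\nu}=\frac{W-\mathbb EW}{\eta\sqrt\nu}+o_P(1),$$
with the two terms independent. Since $\Lambda/\eta\to I$, the local central limit theorem shows that the first term converges in total variation to a fixed nondegenerate Gaussian law on symmetric matrices. An independent $o_P(1)$ shift does not change this limit. The counterpart has the same limit. ∎

### 5.3 Proof of Theorem 2

Rescale the labels so that $\sigma=1$ and $\eta\to0$. Let $U$ be a uniform $\lfloor(1-\kappa)N\rfloor\times N$ matrix with orthonormal rows, and put
$$\bar T(X,Y)=\mathbb E_UT(UX,UY).$$
Set $\ell=\lceil10qN\eta\rceil$, $a=\eta/\ell$ and $J=\ell+\lceil\sqrt N\rceil$. Then $J=o(N)$ and $a\le1/(10qN)$. Let $H$ denote convolution in $Y$ with $\mathcal N(0,aI)$, and define
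$$\mathcal D=\sum_{j=0}^J\binom{\ell+j-1}{j}(I-H)^j.$$
This is a truncation of the series for $H^{-\ell}$. We let $\tilde T$ be the projection of $(\mathcal D\bar T)(X,\tilde Y)$ onto $\mathbb B$.

We can write $Y=Y_1+G$ with $G$ independent of $(X,Y_1)$. Condition on $(X,Y_1)$, and put
$$f_U(G)=T(UX,UY_1+UG)-\theta,\qquad f=\mathbb E_Uf_U.$$
Both are bounded by $2$. Write $\|\cdot\|_{(t)}$ for the $L^2$ norm under $\mathcal N(0,tI)$. The operator $\mathcal D$ commutes with translations and fixes constants. So the conditional risk of $\tilde T$ is at most $\|\mathcal Df\|_{(1+\eta)}^2$. Split $f=f_{\rm lo}+f_{\rm hi}$, where $f_{\rm lo}=\sum_{d\le N}f_d$.

*Low degrees.* On polynomials, $H^{-\ell}=e^{-\eta\nabla^2/2}$ maps the Hermite polynomials of variance $1$ to those of variance $1+\eta$. Lemma 3(b) gives, for large $N$,
$$\|H^{-\ell}f_{\rm lo}\|_{(1+\eta)}^2=\sum_{d\le N}(1+\eta)^d\|f_d\|_2^2\le\sum_{d\le N}e^{(\eta-\kappa/5)d}\,\mathbb E_U\|(f_U)_d\|_2^2\le\mathbb E_U\|f_U\|_2^2.\tag{10}$$

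Equip the polynomials of degree at most $N$ with the norm $\|\cdot\|_{(1+\eta)}$. By Lemma 3(a) and scaling, $\|\nabla^2\|\le2qN$ on this space. Hence $\|I-H\|\le e^{1/10}-1\le1/8$, and (10) implies $\|f_{\rm lo}\|_{(1+\eta)}\le2(9/8)^\ell$. It follows that
$$\|(\mathcal D-H^{-\ell})f_{\rm lo}\|_{(1+\eta)}\le2(9/8)^\ell\sum_{j>J}2^{\ell+j}8^{-j}\le2\cdot4^{\ell-J}\to0.$$

*High degrees.* Lemma 3(b) gives $\|f_{\rm hi}\|_2\le2e^{-\kappa N/10}$. Also $\|f_{\rm hi}\|_4\le2+2\cdot3^{N/2}$. By interpolation, $\|f_{\rm hi}\|_s\le e^{-cN}$ for some fixed $s>2$ and all large $N$.

When $t\to0$, the density of $\mathcal N(0,(1+t)I)$ relative to $\mathcal N(0,I)$ in dimension $Nq$ has every fixed moment equal to $e^{o(N)}$. Hölder's inequality therefore gives $\|f_{\rm hi}\|_{(1+t)}\le e^{-cN+o(N)}$, uniformly for $0\le t\le\eta+Ja=o(1)$.

As a polynomial in $H$, the operator $\mathcal D$ has degree $J$ and coefficients of total absolute value $e^{o(N)}$. Jensen's inequality gives $\|H^jf_{\rm hi}\|_{(1+\eta)}\le\|f_{\rm hi}\|_{(1+\eta+ja)}$. Thus $\|\mathcal Df_{\rm hi}\|_{(1+\eta)}\to0$.

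The conditional risk is therefore at most $\mathbb E_U\|f_U\|_2^2+o(1)$. Now average over $(X,Y_1)$. For each $U$, the rows of $(UX,UY)$ are independent copies of $(x_1,y_1)$. So the bound becomes $\mathbb E|T-\theta|^2+o(1)$. ∎

### 5.4 Proof of Theorem 3

For those $n$ with $\epsilon<1/n$, apply $T$ to the estimated partition. For the others we may assume (3).

**One block.** Let $n_0\asymp n$ and $N=\lceil(1+\delta/2)n_0\rceil$. Let $T'$ be any $\mathbb B$-valued statistic of $n_0$ labeled samples. We claim that the inputs of Theorem 1 yield a $\mathbb B$-valued statistic whose risk, for every $\theta\in\mathbb B$, is at most $\mathbb E|T'-\theta|^2+o(1)$.

Fix $\kappa>0$ with $(1-\kappa)^3(1+\delta/2)>1$. Put $N_2=\lfloor(1-\kappa)N_1\rfloor$ and $N_3=\lfloor(1-\kappa)N_2\rfloor$. Since the loss is bounded, we may make changes of size $o(1)$ in total variation. By Theorem 1, we may assume that we observe $(OX,O\tilde Y)$ with $\tilde Y=Z+\sqrt\eta\,G$.

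Split each rotated matrix into its row mean and its coordinates in $\mathbf 1^\perp$. Denote the means by $\bar x,\bar y,\bar z$ and the other parts by $X_c,\tilde Y_c,Z_c$. With $\nu=N_1-1$, define
$$\hat C=\tilde Y_c^\top\tilde Y_c/\nu-\eta I,\qquad A=\hat C(\hat C+\eta I)^{-1}.$$
Then $\hat C=\operatorname{Cov}(z_1)+o_P(1)$, and $\operatorname{Cov}(z_1)\succeq cI$.

Let $P_c$ project onto the columns of $\tilde Y_c$. Write $\tilde Y_c=Z_c+\sqrt\eta\,G_c$. We have $\tilde Y_c^\top G_c/\nu=\sqrt\eta\,I+O_P(N^{-1/2})$ and $G_c^\top G_c/\nu=I+O_P(N^{-1/2})$. Therefore
$$|P_cZ_c-\tilde Y_cA|=O_P(\sqrt\eta),\qquad Z_c^\top(I-P_c)Z_c=\nu\eta\big(A+O_P(N^{-1/2})\big).$$

Given $\tilde Y_c$, rotation invariance makes $(I-P_c)Z_c$ a uniform orthonormal frame times the square root of its Gram matrix, the two factors being independent. The matrix
$$Z^\circ=\tilde Y_cA+G(\eta A)^{1/2}$$
has the same representation and satisfies the same two estimates. Using a common frame couples them so that $|Z_c-Z^\circ|=O_P(\sqrt\eta)$. Also $\sqrt{N_1}\,|\bar z-\bar y|=O_P(\sqrt\eta)$.

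The noise in (1) is independent of these quantities. Replacing $(\bar z,Z_c)$ by $(\bar y,Z^\circ)$ shifts the data by Mahalanobis length $O_P(\Delta\sqrt\eta)=o_P(1)$. We may thus assume that, given the noisy labels,
$$\bar x\sim\mathcal N(\mu_K+M^\top\bar y,\ \Sigma/N_1),\qquad X_c=\tilde Y_cAM+G(\Sigma+\eta M^\top AM)^{1/2},$$
independently.

The second equation is a Gaussian linear model with known design $\tilde Y_c$. Draw a new design of $N_2$ independent $\mathcal N(0,\hat C+\eta I)$ rows. Lemma 1 applies whp. By Gaussian conditioning, the resulting pairs $(x_i,\tilde y_i)$ are independent with the law
$$y_i\sim\mathcal N(0,\hat C),\qquad x_i\mid y_i\sim\mathcal N(M^\top y_i,\Sigma),\qquad\tilde y_i=y_i+\sqrt\eta\,g_i,$$
where $g_i$ is independent standard normal. Here
$$\operatorname{Cov}(y_i\mid x_i)=(\hat C^{-1}+M\Sigma^{-1}M^\top)^{-1}\succeq\sigma^2I,\qquad\sigma^2=\frac1{2q\Delta^2},$$
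and $\eta/\sigma^2\to0$.

Next we generate labels for $T'$. Round $N_1\bar y$ to class counts, which differ from the true counts by $o_P(\sqrt N)$. Draw $n_0$ labels $Z^*$ without replacement from an urn with these counts. With the true counts, the draws would be i.i.d. from $\pi$. Since $n_0/N_1$ stays away from $0$ and $1$, the local limit theorem for the multivariate hypergeometric law shows that the difference is $o(1)$ in total variation.

Suppose we had $N_3$ clean pairs $(x_i,y_i)$. Together with $\sqrt{N_1}\,\bar x$, they form a linear model for $(\mu_K,M)$ with noise covariance $\Sigma$ and design rows $(0,y_i)$ and $\sqrt{N_1}(1,\bar y)$. Let $\Omega\succeq cI$ be the second moment matrix of $(1,z_1)$. The Gram matrix of this design is at least $(1-o_P(1))N_3\Omega$, while that of $(\mathbf 1,Z^*)$ is $n_0(\Omega+o_P(1))$. By the choice of $\kappa$, Lemma 1 whp produces a sample from (1) with labels $Z^*$.

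Let $T''$ apply $T'$ to that sample, and output $0$ if Lemma 1 does not apply. Its risk is $\mathbb E|T'-\theta|^2+o(1)$. Conditionally on $(\bar x,\bar y,\tilde Y_c,Z^*)$, it is a statistic of $N_3$ clean pairs. Theorem 2 replaces it by a statistic of the $N_2$ noisy pairs. Averaging over our own randomization does not increase the risk. This proves the claim.

**All blocks.** Let $B=\lceil8/\delta\rceil$ and $n_0=\lceil n/B\rceil$. Form $B$ blocks of $N$ samples, and call the first $n_0$ samples of each block its *core*. Add a reserve of $2n_0$ samples, and two sets of $\lceil L^3\rceil$ anchors per block. For large $n$ the total is at most $(1+\delta)n$. Suppose first that the anchor labels are known.

Let $T_0$ be $T$ applied to $n$ labeled core samples. We construct $T_j$ as a function of the unlabeled blocks $1,\dots,j$, their anchors, the unlabeled reserve and the labeled cores $j+1,\dots,B$.

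Given $T_{j-1}$, apply Lemma 4 with the first anchor set of block $j$. The pool consists of the reserve and all cores except core $j$, so it has at least $n+n_0$ samples. Now condition on everything outside block $j$ and its second anchor set. The classifier is then fixed, and it is accurate whp. The statistic $T_{j-1}$ is a fixed function of the labeled core $j$. The one-block claim gives $T_j$ with
$$\mathbb E|T_j-\theta|^2\le\mathbb E|T_{j-1}-\theta|^2+o(1).$$
Since $B$ is fixed, $T_B$ has the required risk. The only labels it uses are those of the anchors.

Finally, run the clustering method on $n$ samples that include all anchors, in random order. With probability $1-o(1)-O(L^3\epsilon)\to1$, all anchors are correct up to one permutation of the class names. Rename the estimated classes by an independent uniform permutation, and give these labels to $T_B$.

Up to $o(1)$ in total variation, this runs $T_B$ under a uniformly renamed parameter. Renaming affects neither (2) nor the law of $T(X,\mathcal C^*)$. So the risk bound holds for every renaming, and hence for $\tilde T$. ∎

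### 5.5 Proof of Theorem 4

Take orthonormal vectors $u_S$ indexed by the subsets of $\{1,\dots,p\}$. Let $T=u_{\hat S}$, where $\hat S$ is the supervised selector. Then
$$\mathbb E|T-u_{S(\vartheta)}|^2=2\,\mathbb P(\hat S\ne S(\vartheta))\to0.$$
Theorem 3 gives $\mathbb E|\tilde T-u_{S(\vartheta)}|^2\to0$. Select the set whose vector is closest to $\tilde T$. An error requires $|\tilde T-u_{S(\vartheta)}|^2\ge1/2$, which has vanishing probability. ∎

### 5.6 Proof of Theorem 5

**Selection with labels.** Use $n_1=\lceil(1+\delta/4)n^*\rceil$ samples, and analyze them in units where $\Sigma_{jj}=1$. Since $\log p=o(n_1)$, all pooled variance estimates $\hat\sigma_j^2$ tend to $1$ uniformly.

By union bounds, whp the absolute two-sample $t$-statistics are at most $(1+o(1))\sqrt{2\log p}$ outside $S$. On $S$ they are at least $(1-o(1))\sqrt{n_1b}-\sqrt{2\log p^*}$. Thresholding at $(1+\delta/20)\sqrt{2\log p}$ therefore recovers $S$ whp.

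**Partition consistency.** Let $d=\mu_1-\mu_2$, so that $|d|^2\asymp p^*b$. We may take $\Delta^2=Cp^*b$. From the labeled samples define $\gamma_j=\hat d_j/\hat\sigma_j^2$ on the selected set and $\gamma_j=0$ elsewhere. As $|\hat d_S-d_S|^2=O_P(p^*/n_1)=o_P(|d|^2)$, whp
$$\frac{|\gamma^\top d|}{(\gamma^\top R\gamma)^{1/2}}\ge D_0:=c(p^*b)^{c_0/2}.$$

Without labels, compute $\gamma$ for each of the $2^{n_1}$ labelings, discarding undefined or zero vectors. Project $N=\lceil\delta n^*/8\rceil$ fresh samples onto each candidate. For each split into two groups of size at least $\alpha N/2$, let $h$ be the gap between the group means and $r^2$ the mean squared within-group deviation. Choose the candidate and split that maximize $h/r$, and classify by the nearer group mean.

For the analysis, scale each candidate so that $\gamma^\top R\gamma=1$. Given the true labels, each $Nr^2$ is noncentral chi-squared with $N-2$ degrees of freedom. A union bound over the $e^{O(N)}$ choices shows that whp all of them have $r\ge c$, and all projected noise vectors have squared norm at most $CN$.

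The true labeling with the true split has $h/r\ge D_0/2$ whp, and hence so does the maximizer. Its fitted means differ from the true projected means by at most $r+C=O(h/D_0)$ in root mean square. Since both groups are large, the two fitted means lie within $o(h)$ of the two true ones. The rule therefore has error at most $\Phi(-h/3)\le e^{-cD_0^2}$, up to renaming.

To cluster $n_2=\lceil(1+\delta/2)n^*\rceil$ samples, divide them into a large fixed number of blocks. For each $j\ge2$, learn the rule without blocks $1$ and $j$, apply it to both, and align the class names on block $1$. By Markov's inequality, $ECR\le e^{-cD_0^2/2}$ whp. This verifies (2). Theorem 4, applied at sample size $n_2$, proves the first assertion.

**Lower bound.** Take $\Sigma=I$, equal weights and $\mu_1=-\mu_2=\sqrt b\,\mathbf 1_S$, with $S$ uniform among sets of size $p^*$. With labels, the normalized signed column sums are sufficient. Given $S$, they are independent $\mathcal N(\sqrt{nb}\,\mathbb 1\{j\in S\},1)$ variables, and the Bayes rule selects the $p^*$ largest.

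The smallest of them on $S$ is $\sqrt{nb}-(1+o_P(1))\sqrt{2\log p^*}$. The largest outside $S$ is $(1+o_P(1))\sqrt{2\log p}$. If $n\le(1-\delta)n^*$, the Bayes rule therefore fails whp. ∎
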